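# A BILINEAR OPTIMAL CONTROL PROBLEM FOR FIRST ORDER PARTIAL DIFFERENTIAL EQUATIONS WITH NO ORDINARY OR RELAXED EXTREMAL

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the limits of the conditional gradient method for control systems of the form $x_s=f$, $y_t=g$. An autonomous bilinear system is constructed, with a bounded scalar control and a linear cost, for which no ordinary or relaxed control satisfies the first order necessary condition for optimality. An explicit lower bound for the violation of this condition is obtained. It is then shown that on this problem the method, started from any control, generates a minimizing sequence that converges weakly to one and the same nonstationary control. The state of the bilinear system has large dimension. A second example without extremals has smooth, nonpolynomial data and scalar $x$, $y$ and $u$.

## 1. Introduction

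In this paper we ask how far the convergence theorem of Kazemi [6] can be improved. That theorem concerns a conditional gradient algorithm for the first order systems used to model chemical reactors. It states that every $L_\infty$ accumulation point of the iterates is an *extremal*, that is, satisfies the first order necessary condition. Accumulation points need not exist, and the closing remark of [6] proposes relaxed controls as the remedy. Relaxed accumulation points always exist, and they are expected to satisfy a necessary condition for the relaxed problem. This approach was developed by Williamson and Polak [11] for ordinary differential equations and by Teo and Wu [10] for distributed systems.

We show that for the systems of [6] no such theorem holds, for this or any other algorithm, because the first order condition may have no ordinary or relaxed solution. Our main example has the form

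$$x_s=(A_0+uA_1+y_1A_2+y_2A_3)x,\qquad y_t=(B_0+uB_1+y_1B_2)x,\qquad J=\int_0^1c\cdot x(1,t)\,dt,$$

with constant matrices and a scalar control confined to an interval. On this problem every run of the algorithm is minimizing and converges weakly to $u=0$, which is not an extremal. In a variant, the cost of this limit is as close as we please to the worst possible cost. For ordinary differential equations with bounded trajectories, by contrast, a relaxed optimal control exists, and an ordinary one exists if the problem is affine in the control (cf. [3]).

Examples without *optimal* controls are classical [12]. The closest recent one known to us is due to Coron, Deng and Zhang [4, Example 3.2]. In it exactly one control satisfies the maximum principle, and that control is not optimal. Bolte, Combettes and Pauwels [1] showed that conditional gradient iterates may fail to converge, but their problems are convex and finite dimensional, and all accumulation points are optimal. Shkarin [8] found a polynomial on a Hilbert ball that violates Rolle's theorem, in a setting without state equations or pointwise constraints. For first order hyperbolic systems whose controls depend on time alone, relaxation is justified in [5].

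Three ingredients of our construction are borrowed. The functional measuring the distance from perfect chattering is of Bolza–Young type [12]. The idea of a best response that oscillates at a frequency set by such a distance comes from the game without pure equilibria of Khan, Rath and Sun [7]. Taking monomials as state variables goes back to Carleman [2]. Here the oscillating response must arise from a single polynomial cost. We obtain it by making each characteristic $t=\text{const}$ solve a singularly perturbed oscillator equation.

Section 2 fixes the definitions, and Section 3 constructs the bilinear problem. In Section 4 we estimate the increment of its cost, and in Section 5 we prove the lower bound. Section 6 contains the scalar example. The consequences for the algorithm are drawn in Section 7.

## 2. Problem statement

On $G:=[0,1]^2$ consider the system

$$x_s=f(s,t,x,y,u),\qquad y_t=g(s,t,x,y,u),\qquad x(0,t)=x^0,\qquad y(s,0)=y^0,\tag{2.1}$$

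where $x\in\mathbb R^{n_1}$ and $y\in\mathbb R^{n_2}$. The set $\Omega$ of admissible controls consists of the measurable functions on $G$ with values in a compact interval $U$. The cost to be minimized is

$$J(u):=\int_0^1P(s,y(s,1))\,ds+\int_0^1R(t,x(1,t))\,dt.\tag{2.2}$$

All our examples satisfy the following assumption.

- **(A)** The functions $f,g,P,R$ are of class $C^\infty$, and $f,g$ are affine in $u$. For each $u\in\Omega$, (2.1) has a solution, bounded uniformly in $u$.

In [6] the derivatives of $f$ and $g$ are required to be globally bounded. Under (A) this is arranged by multiplying $f,g$ by a smooth compactly supported function of $(x,y,u)$ that equals $1$ near all attainable states and all $u\in U$. The multiplication changes nothing below.

By [6, Theorems 2.1 and 5.1], the state is unique and $J$ is Fréchet differentiable in $L_\infty$, with $J'(u)v=\iint_GH_uv\,ds\,dt$. Here $H:=\lambda\cdot f+\mu\cdot g$, and

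$$\lambda_s=-H_x,\qquad \mu_t=-H_y,\qquad \lambda(1,t)=R_x,\qquad \mu(s,1)=P_y.\tag{2.3}$$

The *gap* of $u\in\Omega$ is

$$\Gamma(u):=\max_{v\in\Omega}J'(u)(u-v)\ge0.$$

We call $u$ an *extremal* if $\Gamma(u)=0$. This is condition (6.3) of [6].

A *relaxed control* is a measurable family $\nu=(\nu_{s,t})$ of probability measures on $U$. Its state, cost and adjoint are defined by averaging the right hand sides of the differential equations in (2.1) and (2.3) with respect to $\nu_{s,t}$. The relaxed controls form a compact metrizable set in the weak* topology of $L_1(G;C(U))^*$. We call $\nu$ a *relaxed extremal* if

$$\iint_G\int_UH_u\,\bigl(v(s,t)-a\bigr)\,\nu_{s,t}(da)\,ds\,dt\ge0\qquad\text{for all }v\in\Omega.\tag{2.4}$$

Since $H$ is affine in the control, (2.4) is also the relaxed Pontryagin principle.

**LEMMA 2.1.** *Under (A), a relaxed control $\nu$ has the same cost as its barycentre $u(s,t):=\int a\,\nu_{s,t}(da)$. It is a relaxed extremal if and only if $u$ is an extremal.*

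PROOF. The averages of $f,g,H_x,H_y$ are their values at $u$, so $\nu$ and $u$ have the same state and adjoint. As $H_u$ does not depend on the control variable, the left side of (2.4) equals $J'(u)(v-u)$. ∎

We call the problem *bilinear* if $P=0$, $R=c\cdot x$, $f=A(y,u)x$ and $g=B(y,u)x$, where the matrices $A,B$ are affine functions of $(y,u)$ with constant coefficients.

NOTATION. In Sections 3–5, $C$ denotes positive absolute constants, which may change from line to line. The constants implied by $O(\cdot)$ are also absolute.

## 3. The state equations

We first define a functional of $u$, and then show that it is the cost of a bilinear problem. Take $U:=[-23,23]$ and $\kappa:=10^{-6}$.

For $a\in L_\infty(0,1)$ put

$$q(s):=\int_0^s(s-\sigma)a(\sigma)\,d\sigma,\qquad W[a]=W_1+iW_2:=q(1)+iq'(1).$$

For a real parameter $\rho$ define

$$X(s):=q(s)+\bigl(\rho^3(1-W_1)-W_1\bigr)(3s^2-2s^3)+(\rho^2-1)W_2\,(s^3-s^2).\tag{3.1}$$

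The cubic terms are chosen so that

$$X(0)=X'(0)=0,\qquad X(1)=\rho^3(1-W_1),\qquad X'(1)=\rho^2W_2.\tag{3.2}$$

Set

$$r(s):=\rho^2X'(s)+\int_0^sX\,d\sigma-\rho^3s,\qquad E(\rho,a):=\int_0^1r^2\,ds+r(1)^2.\tag{3.3}$$

For fixed $\rho$, the function $r$ is affine in $a$.

Given $u\in\Omega$, let

$$w(t):=W[u(\cdot,t)],\qquad \zeta(t):=\int_0^tw\,d\tau,\qquad \rho(t):=\kappa\int_0^t\Bigl[|\zeta|^2+(|w|^2-1)^2\Bigr]d\tau,\tag{3.4}$$

$$J(u):=\int_0^1E\bigl(\rho(t),u(\cdot,t)\bigr)\,dt.\tag{3.5}$$

We have $|w|,|\zeta|\le26$, and hence $\rho(1)\le1/2$. If $\rho(t)=0$ for some $t>0$, then $\zeta=0$ on $[0,t]$. This gives $w=0$ a.e. on $[0,t]$ and $\rho(t)=\kappa t$, a contradiction. Thus

$$0<\rho(t)\le\delta(u):=\rho(1)\le\tfrac12\qquad(0<t\le1).\tag{3.6}$$

**THEOREM 3.1.** *The functional (3.5) is the cost of a bilinear problem that satisfies (A) and has $n_2=2$.*

PROOF. Introduce a vector $\xi$ with components $\sigma,q_0,q_1,q_2,Z_1,Z_2,p$ and $M_{ij}$ $(1\le i,j\le6)$. Write $(b_1,\dots,b_6):=(q_0,q_2,\sigma,\sigma^2,\sigma^3,\sigma^4)$. With $\xi(0,t)=0$ and $y(s,0)=0$, consider

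$$\sigma_s=1,\qquad (q_2)_s=u,\qquad (q_1)_s=q_2,\qquad (q_0)_s=q_1,$$
$$(Z_2)_s=y_1,\qquad (Z_1)_s=Z_2,\qquad p_s=y_2,\qquad (M_{ij})_s=b_ib_j,$$
$$(y_1)_t=u,\qquad (y_2)_t=\kappa\bigl[1+2Z_1Z_2+2Z_2y_1+4(q_1^2+q_2^2-1)(q_1q_2+q_2u)\bigr].$$

This system is solved by successive integrations, so its solutions are bounded uniformly over $\Omega$.

We have $Z_j(s,t)=\int_0^tq_j(s,\tau)\,d\tau$ for $j=1,2$. The last bracket is the $s$-derivative of

$$s-1+Z_1^2+Z_2^2+(q_1^2+q_2^2-1)^2,$$

which vanishes at $s=0$. Consequently, on $s=1$,

$$q_1+iq_2=w(t),\qquad Z_1+iZ_2=\zeta(t),\qquad p=\rho(t).$$

By (3.1) and (3.3), $r(s)=\sum c_ib_i(s,t)$, where the $c_i$ are polynomials in the values of $p,q_1,q_2$ at $(1,t)$. The integrand of (3.5) is therefore $\Pi(\xi(1,t))$, where $\Pi$ is the polynomial

$$\Pi:=\sum_{i,j}c_ic_jM_{ij}+\Bigl(\sum_ic_ib_i\Bigr)^2.$$

Give each $M_{ij}$ weight $8$ and every other component of $\xi$ weight $1$. The $s$-derivative of a monomial in $\xi$ is a combination of monomials of no greater weight, with coefficients affine in $(y,u)$. Choose $N\ge4$ at least as large as the weight of every monomial of $\Pi$. Let $x$ be the vector of all monomials of weight at most $N$, including the constant $1$. Then $x_s=A(y,u)x$, $y_t=B(y,u)x$ and $\Pi(\xi)=c\cdot x$, with $x^0=(1,0,\dots,0)$ and $y^0=0$. ∎

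## 4. An estimate of the increment

The first lemma says that the cost on one characteristic forces $W[a]$ towards $e^{i/\rho}$.

**LEMMA 4.1.** *Let $0<\rho\le1$ and $\|a\|_\infty\le23$.*

- (a) *There is a function $a_\rho(s)$, continuous in $(\rho,s)$, such that $|a_\rho|\le23$, $E(\rho,a_\rho)=0$ and $W[a_\rho]=e^{i/\rho}$.*
- (b) $|W[a]-e^{i/\rho}|\le3\rho^{-5}\sqrt{E(\rho,a)}$.
- (c) $|\partial_\rho E(\rho,a)|\le C\rho\sqrt{E(\rho,a)}$.

PROOF. (a) The function $X_\rho(s):=\rho^3(1-\cos(s/\rho))$ makes $r$ vanish, and it satisfies (3.2) with $W=e^{i/\rho}$. Solve (3.1) for $q$ with these choices of $X$ and $W$. Then $q(0)=q'(0)=0$ and $q(1)+iq'(1)=e^{i/\rho}$. We may thus take $a_\rho:=q''$, and $|a_\rho|\le1+3\cdot6+1\cdot4=23$.

(b) The function $\Phi(s):=\int_0^s(X-X_\rho)\,d\sigma$ satisfies $\rho^2\Phi''+\Phi=r$ and $\Phi(0)=\Phi'(0)=0$. Hence

$$\Phi(s)=\frac1\rho\int_0^s\sin\Bigl(\frac{s-\sigma}{\rho}\Bigr)r(\sigma)\,d\sigma.$$

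It follows that $|\Phi(1)|\le\rho^{-1}\sqrt E$ and $|\Phi'(1)|\le\rho^{-2}\sqrt E$. The differential equation at $s=1$ then gives $|\Phi''(1)|\le2\rho^{-3}\sqrt E$. By (3.2),

$$\Phi'(1)=\rho^3\bigl(\cos(1/\rho)-W_1\bigr),\qquad \Phi''(1)=\rho^2\bigl(W_2-\sin(1/\rho)\bigr),$$

and (b) follows.

(c) As a polynomial in $\rho$, $r(s)$ has bounded coefficients and no linear term. Thus $|\partial_\rho r|\le C\rho$, which gives (c). ∎

For the rest of this section and the next, we associate with $u\in\Omega$ the quantities $\delta:=\delta(u)$ and

$$E(t):=E(\rho(t),u(\cdot,t)),\qquad F(t):=\int_t^1E(\tau)\,d\tau,\qquad \eta(t):=w(t)-e^{i/\rho(t)}.$$

**LEMMA 4.2.** *For every $u\in\Omega$ and $0\le t\le1$,*

$$2F(t)\le\Gamma(u)+C\delta\int_t^1|\eta|\sqrt F\,d\tau.\tag{4.1}$$

PROOF. Define $v(\cdot,\tau):=a_{\rho(\tau)}$ for $\tau>t$, and $v(\cdot,\tau):=u(\cdot,\tau)$ for $\tau\le t$. By (3.6) and Lemma 4.1(a), $v\in\Omega$. We differentiate (3.5) in the direction $v-u$.

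With $\rho$ held fixed, $r$ is affine in $a$ and vanishes at $a_\rho$. The derivative of $E$ through its second argument is therefore $-2E(\tau)$ for $\tau>t$, and zero for $\tau\le t$.

The variation of $w$ is $-\eta$ on $(t,1]$ and zero elsewhere. By (3.4), the variation of $\rho(\theta)$ vanishes for $\theta\le t$, and has modulus at most $C\int_t^\theta|\eta|\,d\tau$ for $\theta>t$. Lemma 4.1(c), Fubini's theorem and the Cauchy–Schwarz inequality now give

$$J'(u)(v-u)\le-2F(t)+C\delta\int_t^1|\eta(\tau)|\int_\tau^1\sqrt{E(\theta)}\,d\theta\,d\tau\le-2F(t)+C\delta\int_t^1|\eta|\sqrt F\,d\tau.$$

The left side is at least $-\Gamma(u)$. ∎

## 5. Properties of the cost functional

We show next that no control can follow the law $w=e^{i/\rho}$. Choose $t_1\in(0,1)$ with $\rho(t_1)=\delta^2$, and put

$$\omega:=\Bigl(\int_{t_1}^1|\eta|^2dt\Bigr)^{1/2}\le27.$$

**LEMMA 5.1.** *For every $u\in\Omega$ we have $\delta^4\le C\omega^2$.*

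PROOF. Since $\zeta(0)=0$ and $|\zeta'|\le26$, we have $\int_0^{t_1}|\zeta|^2dt\ge|\zeta(t_1)|^3/78$. Therefore

$$|\zeta(t_1)|^3\le78\,\delta^2/\kappa.\tag{5.1}$$

When $\eta=0$, the point $\zeta$ moves like a charged particle in a rotationally symmetric magnetic field. This suggests considering its angular momentum $L:=\operatorname{Im}(\bar\zeta e^{i/\rho})$. Almost everywhere on $[t_1,1]$,

$$L'=\operatorname{Im}(\bar\eta e^{i/\rho})-\frac{\rho'}{\rho^2}\operatorname{Re}(\bar\zeta e^{i/\rho}).$$

Since $\bigl||w|-1\bigr|\le|\eta|$, we also have

$$\rho'=\kappa|\zeta|^2+O(|\eta|),\qquad \operatorname{Re}(\bar\zeta e^{i/\rho})=\tfrac12(|\zeta|^2)'+O(|\eta|).\tag{5.2}$$

Together these give

$$\frac\kappa4(|\zeta|^4)'=-\rho^2L'+O(|\eta|).\tag{5.3}$$

Let $S:=\max_{[t_1,1]}|\zeta|$. As $|L|\le S$ and $\rho$ is nondecreasing, integration by parts yields

$$\Bigl|\int_{t_1}^t\rho^2L'\,d\tau\Bigr|\le2\rho(t)^2S\le2\delta^2S.$$

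Integrating (5.3) and using (5.1), we obtain

$$S^4\le86\,\delta^2S/\kappa+C\omega.$$

Hence either $S^3\le172\,\delta^2/\kappa$ or $S^4\le C\omega$. Since $172^{2/3}<31$ and $\kappa^{1/3}=0.01$, in both cases

$$\kappa S^2\le0.31\,\delta+C\sqrt\omega.$$

Finally, by (3.6) and the first relation in (5.2),

$$\delta/2\le\delta-\delta^2=\int_{t_1}^1\rho'\,dt\le\kappa S^2+C\omega\le0.31\,\delta+C\sqrt\omega.$$

Thus $\delta\le C\sqrt\omega$. ∎

Let $V(u)\in[0,\infty]$ denote the total variation of the map $t\mapsto u(\cdot,t)\in L_1(0,1)$.

**THEOREM 5.1.** *In the bilinear problem of Theorem 3.1, every $u\in\Omega$ satisfies*

$$\Gamma(u)\ge\exp\bigl(-C\delta(u)^{-18}\bigr)>0.\tag{5.4}$$

*In particular, the problem has no extremal and no relaxed extremal. If $V(u)<\infty$, then*

$$\Gamma(u)\ge\exp\bigl(-C(1+V(u))^{36}\bigr).\tag{5.5}$$

PROOF. On $[t_1,1]$ we have $\rho\ge\delta^2$, so Lemma 4.1(b) gives $|\eta|\le3\delta^{-10}\sqrt E$. For $t\ge t_1$, (4.1) therefore yields

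$$2F(t)\le\Gamma(u)+C\delta^{-9}\int_t^1\sqrt{EF}\,d\tau\le\Gamma(u)+F(t)+C\delta^{-18}\int_t^1F\,d\tau.$$

By Gronwall's inequality, $F(t_1)\le\Gamma(u)\exp(C\delta^{-18})$. On the other hand, Lemma 5.1 gives

$$\delta^4\le C\omega^2\le C\delta^{-20}F(t_1).$$

Combining the two estimates and enlarging $C$, we obtain (5.4). Lemma 2.1 then excludes relaxed extremals.

For (5.5), note that $w$ has variation at most $2V$, where $V:=V(u)$. Divide $[0,1]$ into $n:=\lceil16V\rceil+1$ equal intervals. On at least half of them, $w$ has variation at most $1/4$. On each such interval, either $|w|\le3/4$ throughout, or the component of $w=\zeta'$ in some fixed direction is at least $1/2$ throughout. In both cases the integral of $|\zeta|^2+(|w|^2-1)^2$ over the interval is at least $1/(48n^3)$. Thus $\delta\ge\kappa/(96n^2)$, and (5.5) follows from (5.4). ∎

The same estimates determine the behaviour of all asymptotically stationary sequences.

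**THEOREM 5.2.** *In the problem of Theorem 3.1, let $u^k\in\Omega$ and $\Gamma(u^k)\to0$. Then $J(u^k)\to0$, $V(u^k)\to\infty$, and $u^k\to0$ in the weak\* topology of $L_\infty(G)$. No subsequence of $\{u^k\}$ converges in measure.*

PROOF. By Theorem 5.1, $\delta_k:=\delta(u^k)\to0$ and $V(u^k)\to\infty$. Taking $t=0$ in (4.1) gives

$$2J(u^k)\le\Gamma(u^k)+C\delta_k\to0.$$

By (3.4), $\zeta^k\to0$ and $|w^k|\to1$ in $L_2(0,1)$. Since $w^k=(\zeta^k)'$ is bounded, $w^k\to0$ weakly.

Write $w^k=w_1^k+iw_2^k$, and let $q_0^k$ be the triple primitive of $u^k$ in $s$, as in Section 3. Formulas (3.1) and (3.3) give

$$r^k(s,t)=q_0^k(s,t)-w_1^k(t)\bigl(s^3-\tfrac12s^4\bigr)-w_2^k(t)\bigl(\tfrac14s^4-\tfrac13s^3\bigr)+O(\delta_k^2).$$

As $\iint_G(r^k)^2\,ds\,dt\le J(u^k)\to0$, we conclude that $q_0^k\to0$ weakly in $L_2(G)$. Hence $u^k=\partial_s^3q_0^k\to0$ as distributions. The sequence is bounded, so it also converges weak\*.

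A subsequence converging in measure would therefore converge to $0$ in $L_1(G)$. This is impossible, because $2\|u^k\|_1\ge\int_0^1|w^k|\,dt\to1$. ∎

## 6. The scalar case

The vector $x$ of Theorem 3.1 has many components. If nonpolynomial data are allowed, one component in each family suffices. The notation of this section is independent of Sections 3–5.

**THEOREM 6.1.** *There is a problem satisfying (A), with $n_1=n_2=1$, $U=[-1,1]$, and $P,R$ linear in the state, that has no extremal and no relaxed extremal.*

PROOF. For $n\ge1$ let $I_n:=[\frac12+4^{-n},\frac12+2\cdot4^{-n}]$. Choose smooth functions $0\le\chi_n\le1$ and $\psi_n\ge0$, supported in $I_n$, with $\int\psi_n=1$ and $\chi_n=1$ on $\operatorname{supp}\psi_n$. Let $\psi_0\ge0$ be smooth, supported in $(0,\frac12)$, with integral $1$. Define

$$K(s,t,w):=w^2-\tfrac12+se^{st}w,\qquad Q(t,Y,w):=e^{-1/Y}\bigl(w-\sin(t/Y)\bigr)^2,$$

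with $Q:=0$ for $Y\le0$. Both functions are smooth. Take zero boundary data and

$$f:=\sum_{j\ge1}a_j\psi_0(s)\chi_{2j}(t)\,u+\sum_{j\ge2}\varepsilon_j\psi_{2j}(s)\chi_{2j-1}(t)\,y^2,$$

$$g:=\sum_{j\ge2}\varepsilon_j\Bigl[\chi_{2j}(s)\psi_{2j}(t)K\Bigl(s,t,\frac x{a_j}\Bigr)+\chi_{2j-1}(s)\Bigl(\psi_{2j-1}(t)\,x+\psi_{2j-2}(t)\,Q\Bigl(t,y,\frac x{a_{j-1}}\Bigr)\Bigr)\Bigr],$$

$$P:=\sum_{j\ge2}\varepsilon_j\psi_{2j-1}(s)\,y,\qquad R:=-\sum_{j\ge2}\varepsilon_j^2\psi_{2j-1}(t)\,x.$$

We choose first the $a_j$ and then the $\varepsilon_j$ in $(0,2^{-j})$, so small that the $j$th term of each series has $C^j$ norm at most $2^{-j}$ on $\{|x|,|y|,|u|\le j\}$. The data are then smooth. One more upper bound on $\varepsilon_j$ is imposed below.

*The state.* Put

$$w(t):=\int\psi_0(s)u(s,t)\,ds,\qquad k_j(s):=\int\psi_{2j}(t)K(s,t,w(t))\,dt,\qquad d_j:=\int\psi_{2j}k_j^2\,ds.$$

Then $|k_j|\le4$ on $[0,1]$, and $d_j\le16$. Since $I_{n+1}$ lies to the left of $I_n$, integration along the characteristics gives the following values in turn.

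1. For $t\in\operatorname{supp}\psi_{2j}$ and $s\ge\frac12$, we have $x=a_jw(t)$.
2. For $s\in\operatorname{supp}\psi_{2j}$ and $t\ge\max I_{2j}$, we have $y=\varepsilon_jk_j(s)$.
3. For $t\in\operatorname{supp}\psi_{2j-1}$ and $s\ge\max I_{2j}$, we have $x=\varepsilon_j^3d_j$.
4. For $s\in\operatorname{supp}\psi_{2j-1}$ and $t\ge\max I_{2j-1}$, we have $y=Y_j(t)$, where

$$Y_j'=\varepsilon_j\psi_{2j-2}(t)\,Q(t,Y_j,w(t)),\qquad Y_j(0)=\rho_j:=\varepsilon_j^4d_j.\tag{6.1}$$

Item 1 holds for $j\ge1$ and the others for $j\ge2$. The same integrations bound the state uniformly on $G$, so (A) holds. The cost is

$$J(u)=\sum_{j\ge2}\varepsilon_jT_j,\qquad T_j:=Y_j(1)-\rho_j.$$

Each $T_j$ is a differentiable nonnegative function of $w$ on all of $L_\infty(0,1)$. It depends only on the values of $w$ on $I_{2j}\cup I_{2j-2}$.

*Two properties of $\rho_j$.* First, $\rho_j>0$ for every control. Otherwise the entire function $k_j$ would vanish identically. Its value at $s=0$ would give $\int\psi_{2j}w^2\,dt=\frac12$. It would then follow that $\int\psi_{2j}we^{st}\,dt\equiv0$, so that $\psi_{2j}w=0$ a.e., a contradiction.

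Secondly, suppose that $w=\sin(t/\rho)$ a.e. on $\{\psi_{2j}>0\}$ for some $\rho>0$. Integration by parts gives $|k_j|\le C_j\rho$ on $[0,1]$, where $C_j$ depends only on $\psi_{2j}$. Hence $d_j\le4C_j\rho$. We require $4C_j\varepsilon_j^4\le1$, and obtain

$$\rho_j\le\rho.\tag{6.2}$$

*Nonexistence.* Let $u$ be an extremal. We claim that for all $j\ge1$,

$$T_{j+1}=0\qquad\text{and}\qquad w=\sin(t/\rho_{j+1})\ \text{ a.e. on }\{\psi_{2j}>0\}.\tag{6.3}$$

We use induction on $j$. Set $v(s,t):=\sin(t/Y_{j+1}(t))$ for $t\in I_{2j}$, and $v:=u$ elsewhere. The variation $v-u$ leaves $\rho_{j+1}$ unchanged. It affects only $T_{j+1}$ and, if $j\ge2$, $T_j$. By the induction hypothesis $T_j$ is at its minimum, so its derivative vanishes. Linearizing (6.1), we find

$$J'(u)(v-u)=-2\varepsilon_{j+1}^2\int_0^1\Lambda(t)\,\psi_{2j}(t)\,Q(t,Y_{j+1},w)\,dt,$$

where $\Lambda(t):=\exp\int_t^1\varepsilon_{j+1}\psi_{2j}Q_Y\,d\tau>0$. The left side is nonnegative, so $\psi_{2j}Q=0$ a.e. Thus $Y_{j+1}\equiv\rho_{j+1}$, and (6.3) follows.

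By (6.2) and (6.3), $0<\rho_2\le\rho_3\le\cdots$. This contradicts $\rho_j\le16\varepsilon_j^4\to0$. Lemma 2.1 excludes relaxed extremals as well. ∎

## 7. The algorithm

The algorithm of [6] can be written as follows.

STEP 1: Fix $\alpha,\beta\in(0,1)$ and $u^0\in\Omega$, and put $k=0$.

STEP 2: Stop if $\Gamma(u^k)=0$. Otherwise take any minimizer $\bar u^k$ of $J'(u^k)(\cdot)$ over $\Omega$.

STEP 3: Let $\theta_k$ be the largest $\theta\in\{1,\alpha,\alpha^2,\dots\}$ for which

$$J\bigl(u^k+\theta(\bar u^k-u^k)\bigr)\le J(u^k)-\beta\theta\,\Gamma(u^k).$$

STEP 4: Put $u^{k+1}:=u^k+\theta_k(\bar u^k-u^k)$, increase $k$ by one, and return to Step 2.

**THEOREM 7.1.** *Apply the algorithm to the bilinear problem of Theorem 3.1, with any $\alpha,\beta,u^0$ and any choices in Step 2. Then:*

- (a) *The algorithm never stops, $\Gamma(u^k)\to0$, and $J(u^k)\to\inf_\Omega J=0$.*
- (b) *The iterates converge weak\* to $0$, while $J(0)>0$ and $\Gamma(0)>0$.*
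- (c) *The iterates have no accumulation point in any $L_p(G)$, $1\le p\le\infty$.*
- (d) *Every relaxed accumulation point has cost $J(0)$ and violates (2.4).*

PROOF. By Theorem 5.1 the algorithm never stops. The functional $J$ is a continuous polynomial on $L_\infty(G)$, so there is a constant $C_0>0$ with

$$J\bigl(u^k+\theta(\bar u^k-u^k)\bigr)\le J(u^k)-\theta\,\Gamma(u^k)+C_0\theta^2\qquad(0\le\theta\le1).$$

It follows that $\theta_k\ge\min\{1,\alpha(1-\beta)\Gamma(u^k)/C_0\}$. Since $J\ge0$, Step 3 gives $\sum\theta_k\Gamma(u^k)<\infty$. Therefore $\Gamma(u^k)\to0$.

Theorem 5.2 now yields (a), (c) and the weak\* convergence. By Theorem 5.1, $\Gamma(0)>0$. Hence $0$ is not a minimizer, and $J(0)>0$. Finally, every relaxed accumulation point has barycentre $0$, so (d) follows from Lemma 2.1. ∎

Over the class of bilinear problems, the limit need not be even approximately optimal.

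**THEOREM 7.2.** *For each $\varepsilon\in(0,1)$ there is a bilinear problem satisfying (A), with $n_2=3$, that has no ordinary or relaxed extremal, for which (a)–(d) hold, and whose cost $\tilde J$ satisfies*

$$\inf_\Omega\tilde J=0,\qquad \sup_\Omega\tilde J=1,\qquad \tilde J(0)\ge1-\varepsilon.$$

PROOF. Let $J$ be given by (3.5), and put $M:=\sup_\Omega J$. Let $\Theta$ be the polynomial with $\Theta(0)=0$, $\Theta(M)=1$ and $\Theta'(\tau)$ proportional to $(M+1-\tau)^n$. Since $J(0)>0$, we have $\Theta(J(0))\ge1-\varepsilon$ for large $n$. Fix such an $n$ and put $\tilde J:=\Theta\circ J$.

The gap of $\tilde J$ is $\Theta'(J(u))\Gamma(u)$, which lies between two positive constant multiples of $\Gamma(u)$. Hence there are no extremals, and the proof of Theorem 7.1 applies.

It remains to realize $\tilde J$ as a cost. Add to the system of Section 3 the equations

$$(y_3)_t=\partial_s\bigl[\Pi(\xi)\bigr],\qquad h_s=y_3,$$

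with zero boundary data. The right side of the first is a polynomial in $\xi$ with coefficients affine in $(y,u)$. As $\Pi(0)=0$, we have $h(1,t)=\int_0^t\Pi(\xi(1,\tau))\,d\tau$, and so

$$\tilde J(u)=\int_0^1\Theta'(h(1,t))\,\Pi(\xi(1,t))\,dt.$$

Give $h$ weight $1$ and take monomials in $(\xi,h)$ as state variables, as in Theorem 3.1. The resulting problem is bilinear, and Lemma 2.1 applies to it. ∎

REMARK. Two features of the bilinear example cannot be removed.

- *Both families of characteristics are needed.* If $y$ is absent, the lines $t=\text{const}$ carry identical, independent problems for an ordinary differential equation affine in $u$. An optimal control then exists by Filippov's theorem [3].
- *Products of the control and the state are needed.* Suppose that $u$ enters only through additive terms with constant coefficients, that the only nonlinear terms are constant multiples of $x_iy_j$, that the cost is linear, and that (A) holds. Along a minimizing sequence, $x_s$ and $y_t$ are bounded, so the products $x_iy_j$ pass to the weak limit by the div-curl lemma [9]. A weak\* accumulation point of the controls is then optimal.

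We do not know whether a bilinear example exists without the products $x_iy_j$.

REMARK. Theorem 6.2 of [6] is thus vacuous for every initial control on the problem of Theorem 3.1, and its extension to relaxed accumulation points is false. What remains true there is the convergence $\Gamma(u^k)\to0$. A theorem that guarantees a stationary limit must either restrict the equations or use a richer notion of limit than probability measures on $U$. Our examples are special constructions, and we make no claim about generic data or about any particular reactor model.
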